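# Arbitrary Comparative Statics in the Long-Horizon Merton Problem with Hyperbolic Discounting and Stochastic Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mbodji and Pirvu showed that a subgame perfect Merton investor with power utility acts as an optimizer with a utility weighted discount rate. We ask whether she inherits an optimizer's comparative statics. Fix any hyperbolic discount function and any power $\gamma<1$, $\gamma\ne0$. As an arbitrarily small state-dependent increase in all returns is phased in, her welfare change can approximate any continuous function that starts at zero. Her initial portfolio can approximate any continuous function on a compact interval of prices, while every committed investor with the same utility holds almost no stock. The examples use long horizons, rapidly varying coefficients, and a constant interest rate below an explicit level (a negative rate if $\gamma<0$). The market price of risk obeys a fixed bound. Under general decreasing impatience with present bias factor $\beta$, the welfare response is arbitrary if and only if $\beta=0$ or $\beta<\gamma$. For $0<\gamma<1$ and a fixed horizon $T$, higher returns never hurt if and only if the discount function satisfies $h(0,T/2)^2\ge\gamma\,h(0,T)$.

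## 1 Introduction

We consider a Merton investor with power utility and a non-constant discount rate, trading in a market with stochastic coefficients. Her optimal plans are time inconsistent, so she either commits to her initial plan or follows a subgame perfect strategy. A committed investor is never hurt by higher returns, and an extra cumulative return of at most $\varepsilon$ is worth at most $\varepsilon$ to her in log wealth. We study what remains of these facts without commitment.

Subgame perfect strategies for the Merton problem were introduced in [6] and developed in [5]. A general verification theory is in [2]. Effective discount rates that average the subjective rates appear in [1] and [12]. For stochastic coefficients, Mbodji and Pirvu [14] obtain the utility weighted discount rate as a fixed point and reduce the extended HJB equation to a linear one. The paper [13] treats general utilities with constant coefficients. For a class of uniformly elliptic problems, [10] proves well-posedness and continuous dependence on each fixed horizon, and [11] studies degenerate problems.

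Better opportunities are known to hurt present biased agents in other models. In [9], liquidity destroys a commitment device. In [15] and [8], sophisticated agents facing discrete choices can respond non-monotonically to payoffs. The Merton problem has neither illiquid assets nor discrete choices. Our approximation theorems are in the spirit of the indeterminacy theorems [4] and [3]. Those results choose preferences to fit the prescribed behaviour, whereas we fix the preferences and choose only the market. The inequality $\beta>\gamma$ already occurs in [7], as a parameter restriction in the instantaneous gratification model.

Our method is to prescribe the utility weights first and recover the market from them. On a comb-shaped event tree, the response of the equilibrium follows an explicit recursion. We show that this recursion approximates arbitrary functions, and then encode the tree in a single stock price.

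**Contributions.** For hyperbolic discounting and a low enough interest rate, Theorems 4.1 and 4.2 show that the welfare response and the initial portfolio are unrestricted at long horizons. In particular, the theory of [14] admits neither a comparison principle nor a modulus of continuity for welfare that is uniform over its markets, even with $r$ and $\theta$ uniformly bounded. Theorem 4.3 identifies all discount functions with decreasing impatience for which the welfare response is arbitrary. Theorem 4.4 gives the exact horizon at which comparison first fails when $0<\gamma<1$.

**Organization of the paper.** Sections 2 and 3 set up the model and recall the equilibrium. Section 4 states the results, Section 5 interprets them, and Section 6 concludes. The proofs are collected in the Appendix.

## 2 The Model

### 2.1 The Financial Market

A *market* consists of a horizon $T$, an initial price $S_0$, and functions $r,\sigma,\theta$ of $(t,z)\in[0,T]\times(0,\infty)$. The interest rate is $r$, and the stock follows
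$$dS=S\,[(r+\sigma\theta)\,dt+\sigma\,dW].$$
As in [14], these functions and their derivatives $z\partial_z$ are bounded and Lipschitz, and $\inf\sigma>0$.

A *bonus* is a function $b(t,z)\ge0$ with the same regularity as $r$. It is an extra yield paid on both assets, so that wealth follows
$$dX=X\,[(r+b+\pi\sigma\theta-c)\,dt+\pi\sigma\,dW].$$
Here $\pi$ is the fraction of wealth in the stock and $c$ is the consumption–wealth ratio. The size of a bonus is
$$\|b\|=\int_0^T\sup_z b(t,z)\,dt .$$

### 2.2 Time and Risk Preferences

The utility is $U(x)=x^\gamma/\gamma$, with $\gamma<1$ and $\gamma\neq0$. Put
$$p=\frac1{1-\gamma},\qquad k=-p\gamma=1-p .$$
Thus $0<k<1$ if $\gamma<0$, and $k<0$ if $\gamma>0$.

**Assumption 2.1 (Decreasing impatience).** Throughout, the discount function is
$$h(t,s)=e^{-\rho_\infty(s-t)}H(s-t).$$
Here $\rho_\infty\ge0$, the function $H$ is positive and $C^1$ on $[0,\infty)$ with $H(0)=1$, and $\varrho=-H'/H$ is nonincreasing with limit $0$.

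We call $\beta=H(\infty)\in[0,1]$ the *present bias factor*, and we set $r_*=\rho_\infty/\gamma$. Discounting is *hyperbolic* if $H(\tau)=(1+\alpha\tau)^{-\kappa}$ with $\alpha,\kappa>0$. In that case $\beta=0$.

The criterion at time $t$ is
$$\mathbb E_t\Big[\int_t^Th(t,s)U(c_sX_s)\,ds+h(t,T)U(X_T)\Big].$$

## 3 Subgame Perfect Strategies and the Value Function

A feedback strategy is subgame perfect if, at every time and state, a deviation on $[t,t+\epsilon]$ improves the time-$t$ criterion by at most $o(\epsilon)$.

Let $\lambda$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Let $\bar{\mathbb P}$ be the measure under which $\bar W=W-p\gamma\int\theta\,dt$ is a Brownian motion. Write $y=\log z$ and
$$a=-k\big(r+b+\tfrac p2\theta^2-r_*\big).\tag{3.1}$$

**Proposition 3.1** ([14, Theorems 5.4 and 5.6, Proposition 5.5]). *There are functions $q$ and $v>0$ such that $q_t=q(t,S_t)$ and $v_t=v(t,S_t)$ satisfy*
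$$
\begin{aligned}
v_t&=\bar{\mathbb E}_t\int_t^TH(s-t)\,e^{\int_t^s(a+kq)}\lambda(ds),\\
q_tv_t&=\bar{\mathbb E}_t\int_t^T(\varrho H)(s-t)\,e^{\int_t^s(a+kq)}\lambda(ds).
\end{aligned}\tag{3.2}
$$
*The function $v$ is the bounded solution of*
$$\partial_tv+\tfrac12\sigma^2\partial_y^2v+\big(r+p\sigma\theta-\tfrac12\sigma^2\big)\partial_yv+(a-pq)v+1=0,\qquad v(T,\cdot)=1.\tag{3.3}$$
*The strategy $\bar c=1/v$, $\bar\pi=p\theta/\sigma+\partial_yv/v$ is subgame perfect, with value $V=v^{1-\gamma}U(x)$.*

The utility weighted discount rate is $\rho_\infty+q$, and (3.2) gives $0\le q\le\varrho(0)$. All our statements concern this equilibrium.

The result is stated in [14] for $b=0$. Its proof uses the stock's drift and the rate in the exponent only as bounded Lipschitz functions. A bonus changes the latter alone, so the proof applies unchanged. The identity used in the verification step becomes
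$$d\log(\bar c\bar X)=p\big(r+b+\tfrac12\theta^2-\rho_\infty-q\big)dt+p\theta\,dW .$$

Now take an investor with the same utility who commits at time $0$, using any positive $C^1$ discount function $\hat h$ with $\hat h(0)=1$. The classical Merton solution is
$$\hat v(0,z)=\int_0^T\big(\hat h(s)e^{\rho_\infty s}\big)^pA(0,s,z)\,\lambda(ds),\qquad\hat\pi=\frac{p\theta}\sigma+\frac{\partial_y\hat v}{\hat v},\tag{3.4}$$
where $A(t,s,z)=\bar{\mathbb E}\big[e^{\int_t^sa}\mid S_t=z\big]$.

**Definition 3.2.** The *gain* $G(b)$ from a bonus is defined by $V^b(0,S_0,x)=V^0(0,S_0,e^{G(b)}x)$. Equivalently,
$$G(b)=-\frac1k\log\frac{v^b(0,S_0)}{v^0(0,S_0)} .$$

By (3.4), the corresponding gain of a committed investor always lies in $[0,\|b\|]$.

## 4 Main Results

### 4.1 Hyperbolic Discounting

In this subsection, fix a hyperbolic discount function, the power $\gamma$, and a constant $r<r_*$. Define $\theta_*>0$ by
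$$\theta_*^2=2(1-\gamma)\big(2(r_*-r)+\varrho(0)\big).$$
Let $\mathcal M$ be the class of markets, of any horizon, with interest rate $r$, deterministic volatility $\sigma(t)\le1$, and $0\le\theta\le\theta_*$.

**Theorem 4.1.** *Let $f\in C[0,1]$ with $f(0)=0$, and let $\varepsilon>0$. There are a market in $\mathcal M$ and a bonus with $\|b\|\le\varepsilon$ such that*
$$|G(\xi b)-f(\xi)|\le\varepsilon\qquad\text{for all }\xi\in[0,1].$$

Thus a bonus worth at most one basis point to any committed investor can cost the subgame perfect investor 99% of her wealth. Half of the same bonus can be worth a hundredfold increase in wealth.

**Theorem 4.2.** *Let $I\subset(0,\infty)$ be a compact interval, let $\Pi\in C(I)$, and let $\varepsilon>0$. There is a market in $\mathcal M$, with no bonus, such that*
$$|\bar\pi(0,z)-\Pi(z)|\le\varepsilon\qquad\text{and}\qquad|\hat\pi(0,z)|\le\varepsilon$$
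*for all $z\in I$ and all discount functions $\hat h$ of the committed investor.*

### 4.2 The Sharp Thresholds

We now allow any discount function satisfying Assumption 2.1, and all markets.

**Theorem 4.3.** *The following are equivalent.*

1. *$\beta=0$ or $\beta<\gamma$.*
2. *For every $f\in C[0,1]$ with $f(0)=0$ and every $\varepsilon>0$, there are a market and a bonus with $\|b\|\le\varepsilon$ and $\sup_{\xi\in[0,1]}|G(\xi b)-f(\xi)|\le\varepsilon$.*
3. *The gain is unbounded below over all markets and bonuses.*

*If $0<\gamma\le\beta$, then $0\le G(b)\le\|b\|$ always. If $\gamma<0<\beta$, then $G(b)\ge k^{-1}\log\beta$ always.*

**Theorem 4.4.** *Let $0<\gamma<1$ and fix $T$. If*
$$h(0,T/2)^2\ge\gamma\,h(0,T),\tag{4.1}$$
*then $0\le G(b)\le\|b\|$ for every bonus in every market with horizon $T$. If (4.1) fails, then for each $\varepsilon>0$ some market with horizon $T$ has a bonus with $\|b\|\le\varepsilon$ and $G(b)<0$.*

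All four theorems are proved in the Appendix.

## 5 Further Interpretation

With stochastic coefficients, successive selves disagree about the portfolio as well as about saving. A self who allocates wealth across outcomes favours those in which it will be spent soon. A much earlier self regards all these spending dates as about equally remote. A bonus in one outcome therefore triggers a reallocation that has a first order effect on the earlier self. Our examples compound many such reallocations.

The bounds defining $\mathcal M$ are moderate. The numerical study in [14] uses $H(\tau)=(1+\tau)^{-0.02}$, $\rho_\infty=0.02$ and $\gamma=-5$. For these preferences, Theorems 4.1 and 4.2 hold with $r=-0.5\%$ and $\theta\le0.52$. With the same discounting and $\gamma=1/2$, they hold with $r=3\%$ and $\theta\le0.2$.

Comparison can also fail at short horizons. For $H(\tau)=1/(1+\tau)$ and $\gamma=1/2$, it fails in some market exactly when $T>2+2\sqrt2$.

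The examples are not calibrated markets. In Theorems 4.1 and 4.2, the horizon, the Lipschitz constants and $1/\inf\sigma$ depend on the target and are very large. The examples for Theorems 4.3 and 4.4 use large $\theta$ and very negative $r$.

## 6 Conclusion

Within one market, the subgame perfect investor acts as an optimizer with the utility weighted discount rate. That rate changes with the market, and when $\beta=0$ or $\beta<\gamma$ it can produce essentially any welfare response to a small rise in returns. For $0<\gamma<1$ this is a dichotomy: either the committed investor's bounds hold at every horizon, or the response is arbitrary. We do not know what restrictions hold when $\gamma<0$ and $r\ge r_*$.

## 7 Appendix

System (3.2) makes sense on any filtered probability space, for any bounded progressive process $a$. Along each path, its two integrals are bounded, and the first is bounded away from zero because of the mass at $T$. Replacing $(a,q)$ by $(a',q')$ changes each integral by at most
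$$C\int_t^T\big(|a-a'|+|q-q'|\big)\,du.\tag{7.1}$$
Here $C$ depends on $T$, the preferences and the bounds on $a,a'$. Picard iteration and Gronwall's inequality give a unique solution with $0\le q\le\varrho(0)$. Its restriction to $[t,T]$ depends only on $a$ on $[t,T]$.

### 7.1 Combs

Fix $\varepsilon>0$. A *comb* consists of times $0=t_0<t_1<\dots<t_n$ and disjoint nonempty finite sets $\mathcal L_1,\dots,\mathcal L_n$ of *leaves*. Each $\ell\in\mathcal L_j$ has a date $\tau_\ell>t_j$, a size $c_\ell>0$ and an exposure $g_\ell\in[0,\varepsilon]$. We require $\tau_\ell>t_n$ whenever $g_\ell>0$.

For values $R_\ell$ and $t\le t_j$, define
$$\langle R\rangle_{j,t}=\frac{\sum c_\ell H(\tau_\ell-t)R_\ell}{\sum c_\ell H(\tau_\ell-t)},$$
with both sums over $\mathcal L_j\cup\dots\cup\mathcal L_n$. The coefficient of $R_\ell$ in this average is the *share* of $\ell$.

Start from the values $R_\ell=e^{-k\xi g_\ell}$, where $\xi\in[0,1]$. For $j=n,n-1,\dots,1$, *step $j$* multiplies all current values in $\mathcal L_j\cup\dots\cup\mathcal L_n$ by
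$$\big(\langle R\rangle_{j,t_j}\big/\langle R\rangle_{j,t_{j-1}}\big)^k.\tag{7.2}$$
The *output* $\mathcal O(\xi)$ is $\langle R\rangle_{1,0}$ after step 1.

**Lemma 7.1.** *Suppose $\beta=0$ or $\beta<\gamma$. Then every positive $F\in C[0,1]$ with $F(0)=1$ is a uniform limit of outputs.*

**Proof.** Let $\mathcal E$ be the convex hull of the functions $\xi\mapsto e^{-k\xi g}$, $0\le g\le\varepsilon$. A leaf dated after $t_n$ can be given any initial value in $\mathcal E$, by splitting it into leaves with the same date.

The closed span of $\mathcal E$ contains all derivatives in $g$ at $0$, hence all polynomials. Since elements of $\mathcal E$ equal $1$ at $\xi=0$, every continuous function vanishing at $0$ is a uniform limit of functions
$$C(\varphi_1-\varphi_2),\qquad C>0,\quad\varphi_1,\varphi_2\in\mathcal E.\tag{7.3}$$

*Case $\beta=0$.* Fix $n\ge2$, functions $\varphi,\tilde\varphi\in\mathcal E$, and a small $\eta>0$. We build the comb backward from $t_n=0$ and translate time at the end. We use that $H(\tau)\to0$, and that $H(\tau+d)/H(\tau)\to1$ for fixed $d$ because $\varrho\to0$.

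For $j=n,\dots,2$, put two leaves in $\mathcal L_j$. The *near* leaf has date $1$, size $c_j$ and value $\varphi$. The *middle* leaf has date $\tau_j>1$, size $c_j/\eta$ and value $\tilde\varphi$. Choose, in this order:

- $\tau_j$ so late that $H(\tau_j-t_j)\le\eta^2H(1-t_j)$;
- $t_{j-1}<t_j$ so early that $H(\tau_j-t_{j-1})\ge\frac12H(1-t_{j-1})$;
- $c_j$ so large that the previously built leaves have total share at most $\eta$ in both averages of step $j$.

Let $\mathcal L_1$ consist of one leaf with date $1$ and value $1$, whose share at $t_1$ is at least $1-\eta$.

Next add to $\mathcal L_n$ a *far* leaf with value $1$, whose size is $1/\eta$ times the total of the other sizes. Date it so late that its share is at most $\eta$ in every average taken at $t_1,\dots,t_n$. Finally, choose $t_0$ so early that its share at $t_0$ is at least $1-2\eta$.

There are only $n$ steps, so all values stay between positive constants independent of $\eta$ and $\xi$. At step $j\ge2$, the near leaf dominates the numerator of (7.2) and the middle leaf dominates the denominator. The multiplier is therefore $(\varphi/\tilde\varphi)^k+O(\eta)$.

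Before step 1 the far leaf has value $R=(\varphi/\tilde\varphi)^{k(n-1)}+O(\eta)$. Step 1 multiplies it by $R^{-k}+O(\eta)$. Hence
$$\mathcal O=(\varphi/\tilde\varphi)^{kp(n-1)}+O(\eta).$$

Approximate $k^{-1}\log F$ by a function (7.3). For large $n$, take
$$\varphi=1+\delta(\varphi_1-1),\qquad\tilde\varphi=1+\delta(\varphi_2-1),\qquad\delta=\frac{C}{p(n-1)} .$$
Letting $\eta\to0$ and then $n\to\infty$ gives the uniform limit $e^{kC(\varphi_1-\varphi_2)}$, as required.

*Case $0<\beta<\gamma$.* Choose $d>0$ with $\Lambda=H(d)/\beta>1/\gamma$. Put a near leaf with date $t_j+d$ in each $\mathcal L_j$, and add a far leaf to $\mathcal L_n$. The size of the $j$-th near leaf is $\delta_j$ times the total size of the other leaves in $\mathcal L_j\cup\dots\cup\mathcal L_n$.

Let the far leaf's lag after $t_n$ and all gaps $t_j-t_{j-1}$ tend to infinity. Every discount factor in (7.2) then tends to $\beta$, except that of the $j$-th near leaf at $t_j$, which is $\Lambda\beta$.

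Before step $j$, let $\varphi$ be the value of this near leaf and $u$ the size-weighted mean of the other values involved. In the limit, the size-weighted mean after the step is $\Psi_{\delta_j}(u,\varphi)$, where
$$\Psi_\delta(u,\varphi)=\Big(\frac{u+\Lambda\delta\varphi}{1+\Lambda\delta}\Big)^k\Big(\frac{u+\delta\varphi}{1+\delta}\Big)^p=u+\delta\chi(u-\varphi)+O(\delta^2)$$
and $\chi=p(\gamma\Lambda-1)>0$. The expansion holds in $C^1$ on compact subsets of $(0,\infty)^2$. The limiting output is the mean after step 1.

Approximate $F-1$ by a function (7.3) with $1+C(\varphi_1-\varphi_2)>0$. Fix $\delta_n$, independent of $n$, so small that $\partial_u\Psi_{\delta_n}(1,1)=1+\chi_0$ with $\chi_0>0$. By homogeneity, $\partial_\varphi\Psi_{\delta_n}(1,1)=-\chi_0$.

For small $\eta$, give the far leaf the value $1+\eta(\varphi_1-1)/(1+\chi_0)$ and the last near leaf the value $1+\eta(\varphi_2-1)/\chi_0$. Both lie in $\mathcal E$, and step $n$ yields
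$$u_0=1+\eta(\varphi_1-\varphi_2)+O(\eta^2).$$

Give all other near leaves exposure $0$, and take $\delta_j=\log(C/\eta)/(\chi(n-1))$ for $j<n$. Up to local errors $O(n^{-2})$, the remaining steps are Euler's scheme for $u'=\chi(u-1)$. The exact solution ends at
$$1+(C/\eta)(u_0-1)=1+C(\varphi_1-\varphi_2)+O(\eta).$$
For small $\eta$ it stays in a compact subset of $(0,\infty)$. The scheme therefore converges uniformly in $\xi$ as $n\to\infty$. Letting $\eta\to0$ completes the proof. $\square$

### 7.2 From Combs to Event Trees

A comb defines a finite event tree. A path starts on the *spine*. If it is still there at the $j$-th branching time, it moves to a leaf of $\mathcal L_j$ or, when $j<n$, stays on the spine. The alternatives are equally likely, and a leaf does not branch again. Let $P_\ell$ be the probability of leaf $\ell$.

**Lemma 7.2.** *Given a comb, there is a sequence of such trees with bounded, adapted, piecewise continuous processes $a$ and $b\ge0$ having the following properties. First, $\int_0^T\max b\,dt\le\varepsilon$, where the maximum is over paths. Second, the solutions $(q^\xi,v^\xi)$ of (3.2) with rate $a-k\xi b$ satisfy*
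$$v^\xi_0/v^0_0\to\mathcal O(\xi)\ \text{ uniformly on }[0,1],\qquad v_0^0\to\infty .$$
*In addition, either one of the following can be arranged.*

*(i) The horizon is any prescribed $T>\max\tau_\ell$.*

*(ii) If $H$ is hyperbolic and $\eta>0$ is given, then $-\eta\le-a/k\le\varrho(0)+\eta$ and $\sup b\to0$.*

**Proof.** *Construction.* Branch at the times $Lt_j$. Define a weight $w$ by $w=\omega$ on the spine and
$$w_s=\max\Big\{\omega,\ \frac{c_\ell}{P_\ell}\,\frac\nu2\,e^{-\nu|s-s_\ell|}\Big\}\quad\text{on leaf }\ell .$$

For (i), take $L=1$, $s_\ell=\tau_\ell$ and $\omega=1/\nu$, and let $\nu\to\infty$.

For (ii), take
$$\nu=|k|\eta,\qquad s_\ell=L(\tau_\ell+1/\alpha),\qquad T=L+\max s_\ell,\qquad\omega=e^{-\sqrt L},$$
and let $L\to\infty$. Note that $H(s_\ell-Lt)\sim L^{-\kappa}H(\tau_\ell-t)$ for $t<\tau_\ell$.

Choose $d>0$ so that $t_n+d$ precedes every leaf date that exceeds $t_n$. On leaf $\ell$, set $b=g_\ell/(Ld)$ during the common window $[Lt_n,L(t_n+d)]$. Set $b=0$ elsewhere.

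The *stem* consists of the spine together with the portions of the leaves of positive exposure up to the end of this window. Far enough along the sequence, $w=\omega$ on the stem and near every branching time at which a path enters its leaf. Thus $w$ is continuous and $|(\log w)'|\le\nu$. Define
$$J_t=\mathbb E_t\int_t^TH(s-t)w_s\,\lambda(ds),\qquad q_t=\frac1{J_t}\,\mathbb E_t\int_t^T(\varrho H)(s-t)w_s\,\lambda(ds),$$
and set $a=(\log w)'-kq$. Then $q$ and $v=J/w$ solve (3.2), and the bounds in (ii) hold.

*Estimates on the stem.* Let $\mu_t$ be the probability measure on paths and dates $s\ge t$ proportional to $H(s-t)w_s\,\lambda(ds)\,\mathbb P(\cdot\mid\mathcal F_t)$. On the stem, eventually $J_t\ge\frac12H(T)\min c_\ell$. In both constructions, $(T+1)\omega/H(T)\to0$. Consequently $v_0\to\infty$ and, uniformly on the stem,
$$\mu_t(w=\omega)\to0,\qquad\int_{\rm stem}\frac{du}{v_u}\to0.\tag{7.4}$$
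At the two ends of the $j$-th spine segment, the $\mu_t$-masses of the leaves converge to their shares in the two averages of (7.2). At the right end, $\mu_t$ is taken just before branching.

*The response to the bonus.* Put
$$M_t=\exp\Big(k\int_0^t(q^\xi-q-\xi b)\,du\Big),$$
and define $J^\xi$ as $J$ with $w$ replaced by $wM$. Then
$$J^\xi_t/J_t=\mu_t(M),\qquad v^\xi_t/v_t=\mu_t(M)/M_t .$$
Off the stem no bonus remains to be paid, so $q^\xi=q$ by uniqueness. Hence $M$ equals a constant $M_\ell$ on the rest of leaf $\ell$.

On a segment without branching, differentiation gives $(\log J^\xi)'=q^\xi-1/v^\xi$. If $t'$ is the right end of such a segment of the stem, it follows that
$$\frac{M_{t'}}{M_t}=e^{-k\xi\int_t^{t'}b}\,\Big(\frac{\mu_{t'}(M)}{\mu_t(M)}\Big)^k\exp\Big(k\int_t^{t'}\Big(\frac{M_u}{\mu_u(M)}-1\Big)\frac{du}{v_u}\Big).\tag{7.5}$$

We treat the finitely many segments by backward induction. Suppose $|\log(M_s/M_{t'})|\le B$ on all continuations after $t'$, with $B$ uniform along the sequence and in $\xi$. Put $B'=|k|(\varepsilon+2B)+1$.

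As long as $|\log(M_u/M_{t'})|\le B'$ on $[t,t']$, (7.4) shows that the last factor of (7.5) is $1+o(1)$. It also shows that the stem contributes $o(1)$ to $\mu_t(M)/M_{t'}$. Then (7.5) improves the bound to $B'-1+o(1)$. By continuity, the bound holds on the whole segment, which completes the induction.

On a leaf $\ell\in\mathcal L_j$, (7.5) now gives $M_\ell/M_{Lt_j}\to e^{-k\xi g_\ell}$. On the $j$-th spine segment, it shows that $M_{Lt_j}/M_{Lt_{j-1}}$ converges to the multiplier (7.2). Therefore $v_0^\xi/v_0=\mu_0(M)\to\mathcal O(\xi)$, uniformly in $\xi$. $\square$

### 7.3 From Event Trees to Markets

**Lemma 7.3.** *Take a finite tree on $[0,T]$ and a constant $r$. Let $b\ge0$ and $\theta\ge0$ be bounded adapted processes, where $\theta$ may depend on a parameter $y\in\mathbb R$. Assume that on each path they are continuous in $(t,y)$ except at finitely many times. Let $v_0^\xi(y)$ be the tree value for the rate (3.1) with bonus $\xi b$. For $\xi=0$, let $A_*(s,y)=\mathbb E\,e^{\int_0^sa}$.*

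*Then there are markets with interest rate $r$, volatility $\sigma_N(t)=e^{-Nt}$, and $0\le\theta_N\le\sup\theta$, where $\theta_N=0$ near $t=0$. They carry bonuses with $\|b_N\|\le\int_0^T\max b\,dt$, and for every $y$,*
$$v_N^{\xi b_N}(0,e^y)\to v_0^\xi(y),\qquad A_N(0,s,e^y)\to A_*(s,y),$$
*uniformly in $\xi\in[0,1]$ and $s\in[0,T]$.*

**Proof.** Write $t_1<\dots<t_n$ for the branching times. Let the choice at $t_j$ be determined by which of finitely many arcs contains $u_j$, where $u$ is uniform on $(\mathbb R/\mathbb Z)^n$.

Extend $\theta$ and $b$ by zero in time, and mollify them in $(t,y,u)$ at scale $1/N$. Multiply by a smooth cutoff that vanishes for $t\le1/N$ or $|y|\ge N+1$, and equals $1$ for $t\ge2/N$, $|y|\le N$. Define $\theta_N(t,z)$ and $b_N(t,z)$ by evaluating the results at
$$\big(t,\ \zeta,\ (e^{Nt_j}\zeta\bmod1)_{j\le n}\big),\qquad\zeta=\log z-rt+\tfrac12\int_0^t\sigma_N^2 .$$
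These functions are smooth and compactly supported in $z$, and they satisfy the stated bounds.

Start at $S_0=e^y$. Under $\bar{\mathbb P}$,
$$d\zeta_t=e^{-Nt}(d\bar W_t+p\theta_N\,dt),\qquad\zeta_0=y .$$
Hence $\zeta_t\to y$ in $L^2$, and $\|\zeta_T-\zeta_t\|_2\le Ce^{-Nt}$. Put $U^N_j=e^{Nt_j}\zeta_T\bmod1$. Then
$$e^{Nt_j}\zeta_t-U_j^N\to0\pmod 1\quad\text{in probability, for }t>t_j.\tag{7.6}$$

Let $\phi$ be bounded and almost everywhere continuous on the torus. Let $\phi_t$ be its integral over the coordinates with $t_j>t$. We claim that, if $t$ is not a branching time,
$$\bar{\mathbb E}_t\,\phi(U^N)-\phi_t(U^N)\to0\quad\text{in }L^1.\tag{7.7}$$

First take $\phi(u)=e^{2\pi i\,l\cdot u}$ with $l\ne0$, and let $j$ be the largest index with $l_j\neq0$. If $t_j<t$, the claim follows from (7.6).

If $t_j>t$, then $\phi(U^N)=e^{i\omega_N\zeta_T}$ with $|\omega_N|\sim2\pi|l_j|e^{Nt_j}$. For small $\delta>0$, we may replace $\zeta_T$ by $\zeta_{t_j+\delta}$ at a cost $o(1)$. Condition on $\mathcal F_{t_j-\delta}$. By Girsanov's theorem, the law of $\zeta_{t_j+\delta}-\zeta_{t_j-\delta}$ is within $C\sqrt\delta$, in total variation, of a centered Gaussian law with variance $\int_{t_j-\delta}^{t_j+\delta}e^{-2Ns}ds$. The constant $C$ does not depend on $N$, and $\omega_N^2$ times this variance tends to infinity. Letting $N\to\infty$ and then $\delta\to0$ proves (7.7) for characters.

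The case $t=0$ is Weyl's criterion, so $U^N$ converges in law to the uniform distribution. Approximation in $L^1(du)$ by trigonometric polynomials now gives (7.7) in general.

Let $\xi_N\to\xi$. Write $a^N,q^N$ for the market processes with bonus $\xi_Nb_N$. Write $a^*(t,u),q^*(t,u)$ for the tree processes at $(\xi,y)$; they are step functions of $u$. By (7.6) and asymptotic uniformity, $a^N_t-a^*(t,U^N)\to0$ in $L^1$ for almost every $t$.

Put $\Delta_N(t)=\bar{\mathbb E}|q_t^N-q^*(t,U^N)|$. Apply (7.1), and then (7.7), to both integrals in (3.2). This gives
$$\Delta_N(t)\le C\int_t^T\Delta_N(u)\,du+e_N(t),$$
where the $e_N$ are uniformly bounded and tend to $0$ almost everywhere. By Gronwall's inequality, $\int_0^T\Delta_N\to0$.

Using (7.1) and (7.7) at $t=0$ gives both limits in the lemma. The first is uniform because $\xi_N\to\xi$ was arbitrary and the tree value is continuous in $\xi$. The second is uniform because the $A_N$ are uniformly Lipschitz in $s$. $\square$

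### 7.4 Proofs of the Theorems

**Proof (Theorem 4.1).** Apply Lemma 7.1 to $F=e^{-kf}$, and then Lemma 7.2(ii) with $\eta=(r_*-r)/2$. On the resulting tree, define $\theta\ge0$ by
$$\tfrac p2\theta^2=r_*-r-a/k.\tag{7.8}$$
The right side lies in $[\eta,\,3\eta+\varrho(0)]$, while $\frac p2\theta_*^2=4\eta+\varrho(0)$. With this $\theta$ and the bonus $\xi b$, the rate (3.1) is $a-k\xi b$. Lemma 7.3, applied at $y=0$, gives the required market with $S_0=1$. $\square$

**Proof (Theorem 4.2).** By approximation, assume that $y\mapsto\Pi(e^y)$ is smooth on $\mathbb R$ and supported in $[y_0,y_1]\supset\log I$. Put
$$F(y)=\exp\int_{y_0}^y\Pi(e^s)\,ds .$$
Let $\xi(y)$ be $(y-y_0)/(y_1-y_0)$ truncated to $[0,1]$. Fix a small $\delta\in(0,1)$.

Use Lemmas 7.1 and 7.2(ii) as in the previous proof, with exposures at most $\delta$. We obtain a tree with
$$|v_0^{\xi(y)}/v_0^0-F(y)|\le\delta\ \text{ for all }y,\qquad v^0_0\ge1,\qquad\sup b\le\eta .$$
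Absorb the bonus into $\theta$ by adding $\xi(y)b$ to the right side of (7.8). This leaves the rates unchanged and preserves $\theta\le\theta_*$. Moreover,
$$|\log(A_*(s,y)/A_*(s,y_0))|\le|k|\delta\qquad\text{for all }s,y.\tag{7.9}$$

Apply Lemma 7.3 with no bonus, and precede its markets by a period of length $\delta$ in which $\sigma=1$ and $\theta=0$. The resulting markets belong to $\mathcal M$. During the initial period, $a$ is the constant $a_0=k(r_*-r)$, and the log price is $Y_t=y+(r-\frac12)t+\bar W_t$.

Suppose $u$ is a bounded solution on $[0,\delta]$ of
$$\partial_tu+\tfrac12\partial_y^2u+(r-\tfrac12)\partial_yu+c\,u+c_0=0,$$
where $|c(t,y)|\le|a_0|+p\varrho(0)$ and $c_0\in[0,1]$. Then
$$|u(0,y)-F(y)|+|\partial_yu(0,y)-F'(y)|\le C\sqrt\delta+\frac C{\sqrt\delta}\,\|u(\delta,Y_\delta)-F(Y_\delta)\|_2,\tag{7.10}$$
with $C$ independent of $\delta$, the tree and $N$. To see this, use Duhamel's formula
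$$u(0,y)=\bar{\mathbb E}\,u(\delta,Y_\delta)+\int_0^\delta\bar{\mathbb E}\,(cu+c_0)(t,Y_t)\,dt .$$
Combine it with the Gaussian bound $|\partial_y\bar{\mathbb E}\phi(Y_t)|\le t^{-1/2}\|\phi(Y_t)\|_2$ and the Feynman–Kac bound $\|u(t,Y_t)\|_2\le C(1+\|u(\delta,Y_\delta)\|_2)$.

Apply (7.10) to $u=v_N/v_0^0$, which is allowed by (3.3). By Lemma 7.3 and bounded convergence, the norm in (7.10) is at most $2\delta$ for large $N$, uniformly in $y\in\log I$. Hence, on $I$,
$$\bar\pi(0,e^y)=\frac{F'(y)}{F(y)}+O(\sqrt\delta)=\Pi(e^y)+O(\sqrt\delta).$$

For $s>\delta$, apply (7.10) with $F\equiv1$ to
$$u(t,y)=e^{-a_0(\delta-t)}A_N(t,s,e^y)\big/A_*(s-\delta,y_0).$$
By (7.9) and Lemma 7.3, for large $N$ we get $|\partial_yA_N(0,s,e^y)|\le C\sqrt\delta\,A_N(0,s,e^y)$, uniformly in $s$ and $y\in\log I$. For $s\le\delta$ the derivative is zero. Integrating in (3.4) gives $|\hat\pi(0,z)|\le C\sqrt\delta$ on $I$ for every $\hat h$. It remains to take $\delta$ small. $\square$

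**Proof (Theorem 4.4).** Here $k<0$. Since $\log H$ is convex, (4.1) is equivalent to
$$H(s)H(T-s)\ge\gamma H(T)\qquad\text{for all }s\in[0,T].\tag{7.11}$$

*Sufficiency.* Take two rates $a,a'$, with solutions $(q,v)$ and $(q',v')$ of (3.2). Put $m_s=m_0e^{\int_0^sa}$ and $m'_s=m_0'e^{\int_0^sa'}$, where $m_0,m_0'>0$ are constants. We show that
$$m'\ge m\quad\Longrightarrow\quad m_0'v_0'\ge m_0v_0.\tag{7.12}$$
The weights without and with the bonus, started at $1$, satisfy $m^0\le m^b\le e^{-k\|b\|}m^0$. Two applications of (7.12) therefore give $0\le G(b)\le\|b\|$.

For $t\le s$, define
$$Z_t(s)=\bar{\mathbb E}_t\big[m_se^{k\int_t^sq}\big],\qquad K_t(s)=\frac{H(s-t)}{H(T-t)},$$
and define $Z'$ likewise. Write $[\phi]_t=\int_t^T\phi_t(s)\,\lambda(ds)$ and $\dot K=\partial_tK$. Decreasing impatience gives $\dot K\ge0$, and (3.2) gives
$$\tilde q_t:=q_t-\varrho(T-t)=[\dot KZ]_t/[KZ]_t\ge0 .$$
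The same identity holds with primes.

We construct an adjoint process by solving, along each path,
$$D_t(s)=K_0(s)+k\int_0^t\psi_u\big(\dot K_u(s)-\tilde q_uK_u(s)\big)\,du,\qquad\psi_t=\frac{[DZ']_t}{[KZ']_t}.\tag{7.13}$$
At first replace $\psi_t$ by $\max\{0,\min\{\psi_t,D_t(T)\}\}$. The truncated system is a Lipschitz Volterra equation, so it has a bounded adapted solution.

Since $K_t(T)=1$, the process $D_t(T)=1-k\int_0^t\psi\tilde q$ is nondecreasing. Differentiation gives
$$D_t(T)K_t(s)-D_t(s)=\int_0^t\big(D_u(T)-k\psi_u\big)\dot K_u(s)\,du .$$
The right side lies between $0$ and $pD_t(T)\big(K_t(s)-K_0(s)\big)$. By (7.11), $K_0(s)\ge\gamma K_s(s)\ge\gamma K_t(s)$. As $p(1-\gamma)=1$, we obtain
$$0\le D_t(s)\le D_t(T)K_t(s).$$
The truncation is therefore inactive, and (7.13) holds with $D\ge0$.

Put $\Gamma_t=e^{k\int_0^tq}$. For fixed $s$, the drifts of $Z$ and $Z'$ are $-kqZ$ and $-kq'Z'$. The drift of $\Gamma D(Z'-Z)$ is thus
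$$k\Gamma\big(\psi(\dot K-\tilde qK)(Z'-Z)-(q'-q)DZ'\big).$$
Its $\lambda$-integral over $s\in[t,T]$ vanishes, by (7.13) and the identity
$$[(\dot K-\tilde qK)(Z'-Z)]_t=(q_t'-q_t)[KZ']_t .$$
All these processes are bounded, so Fubini's theorem yields
$$\frac{m_0'v_0'-m_0v_0}{H(T)}=\bar{\mathbb E}\int_0^T\Gamma_sD_s(s)\,(m_s'-m_s)\,\lambda(ds)\ge0 .$$
This proves (7.12).

*Necessity.* Suppose $H(T/2)^2<\gamma H(T)$. Take a comb with $n=1$, $t_1=T/2$ and two leaves. The first has date $T/2+d$, size $c$ and exposure $\varepsilon$. The second has date $T-d$, size $1$ and exposure $0$. Then
$$\mathcal O(1)=1+c\,(e^{-k\varepsilon}-1)\,p\Big(\frac{H(T/2+d)}{H(T-d)}-\frac{\gamma H(d)}{H(T/2-d)}\Big)+O(c^2).$$
This is less than $1$ if $d$, and then $c$, are small enough.

Apply Lemma 7.2(i). Choose a constant $r$ so low that the right side of (7.8) is positive, and apply Lemma 7.3. We obtain a market with horizon $T$ in which $v^b(0,S_0)<v^0(0,S_0)$. Since $k<0$, this means $G(b)<0$. $\square$

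**Proof (Theorem 4.3).** To see that 1 implies 2, follow the proof of Theorem 4.1 with Lemma 7.2(i). Choose $r$ after the tree, so that the right side of (7.8) is positive. Clearly 2 implies 3.

If 1 fails, then $0<\gamma\le\beta$ or $\gamma<0<\beta$. It remains to prove the two stated bounds, each of which excludes 3.

If $0<\gamma\le\beta$, then $H(T/2)^2\ge\beta H(T)\ge\gamma H(T)$ for every $T$, and Theorem 4.4 applies.

If $\gamma<0<\beta$, then $k>0$. Put $v^\circ=\bar{\mathbb E}\int_0^Te^{\int_0^sa}\lambda(ds)$. Since $q\ge0$, (3.2) gives $v(0,S_0)\ge\beta v^\circ$, and the Feynman–Kac formula for (3.3) gives $v(0,S_0)\le v^\circ$. A bonus cannot increase $v^\circ$. Hence $v^b(0,S_0)/v^0(0,S_0)\le1/\beta$, that is, $G(b)\ge k^{-1}\log\beta$. $\square$
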